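# A Short Proof of Local Ultimate Boundedness in Safe Model-Based Reinforcement Learning under Corrected Gain Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmud, Nivison, Bell, and Kamalapurkar combined a barrier transformation, a filtered parameter estimator, and an actor-critic learner to control uncertain nonlinear systems under state constraints. Their main theorem asserts local uniform ultimate boundedness of the transformed state and the estimation errors. This paper gives a short proof, based on writing the actor and critic laws as one linear time-varying system whose nonlinear coupling is skew-symmetric. The proof uses the three original assumptions (finite excitation, a fallback controller, and a rank condition at the extrapolation points) and a single gain inequality. The original gain conditions imply this inequality once three slips in them are corrected, and the original ultimate bound follows. A two-state example shows that the theorem is false if any of the three slips is left in place.

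## I. Introduction

A controller that learns while it operates a safety-critical system must respect the state constraints before learning is complete. For box constraints, a barrier transformation (BT) maps the safe set onto the whole state space, so that safety follows from boundedness of the transformed state. The safety guarantee therefore rests on the stability analysis of the learning loop.

Online actor-critic laws with a Lyapunov analysis were developed in [2]. In the model-based reinforcement learning (MBRL) methods of [3] and [4], the Bellman error (BE) is also evaluated away from the trajectory, which relaxes the need for persistent excitation. Actor-critic learning was combined with a BT in [5], and MBRL was combined with a BT in [6]. Parametric uncertainty was added in [1], whose Theorem 1 is the subject of this paper.

The analysis in [1], like the earlier one in [3] and the recent one in [7], uses one Lyapunov function for the state and all the estimation errors. The BE is expanded in the weight errors, which produces cubic terms that must be cancelled against the expanded actor law. The remaining terms are distributed using Young's inequality. In [1], this takes eight auxiliary constants and four gain conditions, and the argument ends with [8, Theorem 4.18].

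The main contribution of this paper is a proof that avoids these expansions. The quadratic part of the BE and the nonlinear part of the actor law are generated by a single matrix, which enters the two laws skew-symmetrically. It drops out of the energy balance, and only the residual of the laws at the ideal weights has to be estimated. The parameter error is treated as a decaying input, so the eigenvalue threshold that [1] imposes on the identification data is not needed for local boundedness. The resulting proof (Theorem 1) has three short steps. It requires the assumptions of [1] and one gain inequality, and it uses no Young parameters, comparison functions, or cited stability theorem.

Several ingredients are borrowed. The energy function and the argument that bounds the least-squares gain appear in [4]. Designing the actor law to cancel a term in the critic's energy balance goes back to [2]. Reading such a cancellation as a skew-symmetric interconnection is familiar from passivity-based control (see [9] for the tracking and parameter errors of adaptive control). Treating a convergent subsystem as an input is the usual cascade idea [8].

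The gain conditions printed in [1] contain three slips, and read literally they do not imply boundedness. What is recovered here (Corollary 1) is the theorem of [1] with these slips corrected. A second contribution is an example showing that none of the three corrections can be omitted.

Sections II–V describe the problem and the algorithm of [1]. Section VI states the stability results, Section VII gives the example, and Section VIII concludes. The stability proofs are in the Appendix.

## II. Problem Formulation

### A. Control objective

The plant is
$$\dot x=f(x)\theta+g(x)u,\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^q$, and unknown constant parameter $\theta\in\mathbb R^p$. The functions $f$ and $g$ are known and locally Lipschitz, and $f(0)=0$. The state is to be steered to a neighborhood of the origin without leaving the box $\prod_i(a_i,A_i)$, where $a_i<0<A_i$. Throughout, $[a;b]$ denotes vertical concatenation, gradients are row vectors, and $\|\cdot\|$ is the Euclidean norm or the norm it induces.

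## III. Barrier Transformation

The map $b$ with components
$$b_i(x_i)=\log\frac{A_i(a_i-x_i)}{a_i(A_i-x_i)}$$
is a smooth diffeomorphism from the box onto $\mathbb R^n$ that fixes the origin. In the coordinates $s=b(x)$, the plant becomes
$$\dot s=y(s)\theta+G(s)u,\tag{2}$$
where $y:=(\nabla b\,f)\circ b^{-1}$ and $G:=(\nabla b\,g)\circ b^{-1}$. If $s$ solves (2) for all $t\ge0$, then by the chain rule $b^{-1}(s)$ is the solution of (1) under the same input, and it never leaves the box. It therefore suffices to study (2).

## IV. Parameter Estimation

The estimator of [1] uses the filters
$$\dot Y=y(s),\quad \dot Y_f=Y^TY,\quad \dot G_f=G(s)u,\quad \dot X_f=Y^T\big(s-s(0)-G_f\big).\tag{3}$$
They start at zero and are frozen once $\|Y_f\|$ reaches a selected level $\overline{Y_f}$. With a symmetric positive definite gain $\beta_1$, the estimate evolves as
$$\dot{\hat\theta}=\beta_1Y_f^T(X_f-Y_f\hat\theta).\tag{4}$$

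**Assumption 1.** For some $T>0$, $\lambda_f:=\lambda_{\min}(Y_f(T))>0$.

**Assumption 2.** A fallback controller $\psi$, which does not use $\theta$, confines the trajectories of (2) to a known bounded set on $[0,T)$.

While the filters run, integrating (2) gives $s-s(0)-G_f=Y\theta$. Hence $X_f=Y_f\theta$ at all times. Let $\tilde\theta:=\theta-\hat\theta$ and $V_1:=\frac12\tilde\theta^T\beta_1^{-1}\tilde\theta$. Then $\dot V_1=-\|Y_f\tilde\theta\|^2$, and since $\dot Y_f\succeq0$,
$$\dot V_1\le-\lambda_f^2\|\tilde\theta\|^2,\qquad t\ge T.\tag{5}$$
Thus $V_1$ never increases, and it tends to zero along every complete solution, that is, every solution defined for all $t\ge0$.

## V. Model-Based Reinforcement Learning

The cost is $\int_0^\infty(s^TQs+u^TRu)\,dt$, with $Q$ and $R$ symmetric positive definite. As in [1], the optimal value function $V^*$ is assumed to be a continuously differentiable, positive definite solution of the Hamilton–Jacobi–Bellman equation
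$$\nabla V^*y\theta-\tfrac14\nabla V^*G_R\nabla V^{*T}+s^TQs=0,\qquad G_R:=GR^{-1}G^T.\tag{6}$$

### A. Value function approximation

Write $V^*=W^T\sigma+\epsilon$, where $\sigma:\mathbb R^n\to\mathbb R^L$ is continuously differentiable, $\sigma(0)=0$, $\nabla\sigma(0)=0$, and $\|W\|\le\overline W$ for some $\overline W>0$. Let $G_\sigma:=\nabla\sigma G_R\nabla\sigma^T$ and $G_\epsilon:=\nabla\epsilon G_R\nabla\epsilon^T$. The residual of $W^T\sigma$ in (6) is
$$\Delta:=W^T\nabla\sigma\,y\theta-\tfrac14W^TG_\sigma W+s^TQs.\tag{7}$$
By (6), this equals $\frac12W^T\nabla\sigma G_R\nabla\epsilon^T+\frac14G_\epsilon-\nabla\epsilon\,y\theta$, the function called $\Delta$ in [1].

The critic and the actor hold estimates $\hat W_c$ and $\hat W_a$ of $W$, with errors $\tilde W_c:=W-\hat W_c$ and $\tilde W_a:=W-\hat W_a$. The input is $\psi$ before time $T$ and $\hat u:=-\frac12R^{-1}G^T\nabla\sigma^T\hat W_a$ from time $T$ on.

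### B. Bellman error

At any point $s$, the BE and its regressor are
$$\hat\delta=\omega^T\hat W_c+\tfrac14\hat W_a^TG_\sigma\hat W_a+s^TQs,\qquad \omega:=\nabla\sigma\,y\hat\theta-\tfrac12G_\sigma\hat W_a.\tag{8}$$
For a gain $\gamma_1>0$, let $\rho:=1+\gamma_1\|\omega\|^2$ and $\phi:=\omega/\rho$. Fix any $\nu\ge1/(2\sqrt{\gamma_1})$, so that $\|\phi\|\le\nu$.

The BE is evaluated at the current state and at extrapolation points $s_1,\dots,s_N$. For any expression $H$ that depends on the evaluation point, write
$$\langle H\rangle:=k_{c1}H(s(t))+\frac{k_{c2}}N\sum_{k=1}^NH(s_k).$$

### C. Update laws for actor and critic weights

The weights are constant on $[0,T)$. For $t\ge T$, the laws of [1] read
$$\dot{\hat W}_c=-\Gamma\langle\phi\hat\delta\rangle,\tag{9}$$
$$\dot\Gamma=\beta\Gamma-\Gamma\langle\phi\phi^T\rangle\Gamma,\qquad\Gamma(T)=\Gamma_0\succ0,\tag{10}$$
$$\dot{\hat W}_a=-k_{a1}(\hat W_a-\hat W_c)-k_{a2}\hat W_a+\tfrac14\langle G_\sigma\hat W_a\phi^T\rangle\hat W_c.\tag{11}$$
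All gains are positive. Let $k_c:=k_{c1}+k_{c2}$ and $k_a:=k_{a1}+k_{a2}$. For $t\ge T$, the closed-loop vector field is continuous before and after the filters freeze, so solutions exist. The results below apply to every maximal solution.

**Assumption 3.** There is a constant $\underline c_3>0$ such that, along the solution, $\frac1N\sum_{k=1}^N\phi(s_k)\phi(s_k)^T\succeq\underline c_3I$ for $t\ge T$.

By (10),
$$\tfrac{d}{dt}\Gamma^{-1}=-\beta\Gamma^{-1}+\langle\phi\phi^T\rangle.\tag{12}$$
Hence $\Gamma^{-1}(t)$ is a weighted average of $\Gamma_0^{-1}$ and past values of $\langle\phi\phi^T\rangle/\beta$. Since $k_{c2}\underline c_3I\preceq\langle\phi\phi^T\rangle\preceq k_c\nu^2I$, there are positive constants $\underline\Gamma,\overline\Gamma$, independent of the solution, such that
$$\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I.\tag{13}$$

## VI. Stability Analysis

Let $z:=[s;\tilde W_c;\tilde W_a]$ and $Z:=[z;\tilde\theta]$. The state $Z$ is *locally uniformly ultimately bounded* if there are positive constants $r_0,r_1,\tau$, independent of $T$, such that every solution with $\|Z(T)\|\le r_0$ is complete and satisfies $\|Z(t)\|\le r_1$ for $t\ge T+\tau$.

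Fix $r>0$ and let $\chi:=\{s:\|s\|\le r\}$. A bar over a norm denotes its supremum over $\chi$ and the extrapolation points. (The estimates in [1] take these points to lie in $\chi$.) Define
$$m:=\frac{\beta}{2\overline\Gamma}+\frac{k_{c2}\underline c_3}2,\qquad h:=\tfrac14k_c\nu\overline W\,\overline{\|G_\sigma\|},$$
$$d_0:=\tfrac14\overline{\|G_\epsilon\|},\qquad d_c:=k_c\nu\overline{\|\Delta\|},\qquad d_\theta:=k_c\nu\overline W\,\overline{\|\nabla\sigma\,y\|},$$
$$d_s:=\tfrac12\overline W\,\overline{\|G_\sigma\|}+\tfrac12\overline{\|\nabla\epsilon G_R\nabla\sigma^T\|},\qquad d_a:=d_s+(k_{a2}+h)\overline W.$$
The analysis uses the energy
$$V(z,\Gamma):=V^*(s)+\tfrac12\tilde W_c^T\Gamma^{-1}\tilde W_c+\tfrac12\|\tilde W_a\|^2\tag{14}$$
and the function
$$\begin{aligned}D(z):={}&s^TQs+m\|\tilde W_c\|^2-(k_{a1}+h)\|\tilde W_c\|\|\tilde W_a\|+(k_a-h)\|\tilde W_a\|^2\\&-d_c\|\tilde W_c\|-d_a\|\tilde W_a\|-d_0.\end{aligned}\tag{15}$$
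Let $\ell_0$ be the supremum of $V$ over all $(z,\Gamma)$ with $s\in\chi$, $D(z)\le0$, and $\Gamma$ as in (13). It is finite whenever $4m(k_a-h)>(k_{a1}+h)^2$. The only gain condition is
$$\ell_0<\ell_1:=\min_{\|s\|=r}V^*(s).\tag{16}$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (16) hold, and that the estimates follow (4) and (9)–(11). Then $Z$ is locally uniformly ultimately bounded. Moreover, there is a $\vartheta>0$ such that every solution with $s(T)\in\chi$, $V(T)<\ell_1$, and $V_1(T)\le\vartheta$ is complete, keeps $s$ in $\chi$ for $t\ge T$, and satisfies $\tilde\theta\to0$ and $\limsup_{t\to\infty}V\le\ell_0$.*

*Proof.* The proof is in the Appendix. ∎

The conditions of [1] involve further constants, which are needed here only to compare the two statements. Let $\zeta>0$ and $k_5\ge0$, and let $\varpi_1,\dots,\varpi_7>0$ satisfy $\varpi_1+\varpi_2+\varpi_3=\varpi_4+\dots+\varpi_7=1$. Let $\underline v_l,\overline v_l,v_l$ be class $\mathcal K$ functions such that, for all $Z$ and all $\Gamma$ as in (13),
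$$\underline v_l(\|Z\|)\le V+V_1\le\overline v_l(\|Z\|),$$
$$2v_l(\|Z\|)\le\lambda_{\min}(Q)\|s\|^2+m\varpi_1\|\tilde W_c\|^2+k_a\varpi_4\|\tilde W_a\|^2+\|\tilde\theta\|^2.$$
With
$$\iota:=\frac{d_c^2}{4m\varpi_3}+\frac{d_a^2}{4k_a\varpi_6}+d_0,$$
the corrected forms of conditions (46)–(49) of [1] are
$$4\big(m\varpi_2-\tfrac12k_5r\zeta\big)k_a\varpi_5\ge(k_{a1}+h)^2,\tag{17}$$
$$k_a\varpi_7\ge h,\tag{18}$$
$$\lambda_f\ge1+\frac{k_5r}{2\zeta},\tag{19}$$
$$\ell_*:=\overline v_l\big(v_l^{-1}(\iota)\big)<\underline v_l(r).\tag{20}$$

*Remark 1.* In the notation of [1], $m$ is $k_{c2}\underline c$, $\zeta$ is $\epsilon$, and the factor $G_R$ in $d_s$ is written $G^T$, as in [3], where $G$ denotes that matrix. Apart from notation, the printed conditions differ from (17)–(20) by three slips.

- **(a)** Condition (17) is printed without the square and without the factor 4.
- **(b)** In $\iota$, the quantity $d_a^2$ is printed as $d_s+(d_a-d_s)^2$.
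- **(c)** The constant $\nu$ is replaced by $1$ for every $\gamma_1$. This agrees with the present conditions when $\gamma_1\ge\frac14$.

Both squares and the normalization factor are present in the analogous conditions of [4].

**Corollary 1** (Theorem 1 of [1], corrected)**.** *Suppose that Assumptions 1–3, (17), (18), and (20) hold, and that the estimates follow (4) and (9)–(11).*

*(i) The state $Z$ is locally uniformly ultimately bounded, and $\limsup_{t\to\infty}\|Z\|\le\underline v_l^{-1}(\ell_*)$ for all sufficiently small $Z(T)$.*

*(ii) If also (19) holds and $k_5r\ge d_\theta$, then every solution with $\overline v_l(\|Z(T)\|)\le\underline v_l(r)$ is complete, satisfies $\|Z\|\le r$ for $t\ge T$, and obeys the same ultimate bound.*

*Proof.* The proof is in the Appendix. ∎

Part (i) is the assertion of the theorem in [1], together with the ultimate bound from its proof. It allows any $k_5\ge0$, including the printed one. Part (ii) recovers the set of initial conditions named in that proof. For this part, $k_5$ must account for the extrapolation points, whereas the printed $k_5$ accounts only for the current state. In both cases, by Section III, the original state remains in the box.

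## VII. Example

This section shows that Corollary 1(i) becomes false, even with (19) imposed, if any of the slips (a)–(c) is retained.

### A. Two state dynamical system

Let $s=[\xi_1;\xi_2]$, let $\operatorname{sat}$ denote saturation at $\pm1$, and consider
$$\dot\xi_1=-\theta\operatorname{sat}(\xi_1),\qquad\dot\xi_2=u,\qquad\theta=1,\quad Q=I,\quad R=1.$$
This is the BT, for the box $(-1,1)^2$, of the plant with $g=[0;\frac12(1-x_2^2)]$ and $f=[-\frac12(1-x_1^2)\operatorname{sat}(b_1(x_1));0]$, where $f$ is extended by zero for $|x_1|\ge1$. The value function is
$$V^*=\int_0^{|\xi_1|}\varrho\max\{1,\varrho\}\,d\varrho+\xi_2^2.$$

For small $r>0$ and a scale $\mu\ge1$, use the single extrapolation point $s_1=[r;0]$ and
$$\sigma=\frac{\mu}{r^2}\Big(\xi_1^2-\frac{\xi_2^2}{100}\Big),\qquad W=-\overline W=-\frac{100r^2}{\mu}.$$
Select $\gamma_1=1/(4\mu^2)$, $k_{c1}=k_{c2}/100$, $\beta=k_{c2}\mu^2$, and $k_{a2}=\beta_1=\Gamma_0=1$. The remaining values are in Table I.

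**Table I.** Parameters of the three cases.

| Slip retained | $\mu$ | $k_{c2}$ | $k_{a1}$ | Value used for $\nu$ |
|---|---|---|---|---|
| (a) | $1$ | $100$ | $r^{-4}$ | $1$ |
| (b) | $r^{-4}$ | $100$ | $\beta/10$ | $\mu$ |
| (c) | $r^{-2}$ | $r^{-4}$ | $\beta/10$ | $1$ |

Start with $\hat\theta=\theta$ and $\hat W_c=\hat W_a=W$, so that $\tilde\theta\equiv0$. At $s_1$ one has $G_\sigma=0$, $\omega=-2\mu$, and $\phi=-\mu$. Thus Assumption 3 holds with $\underline c_3=\mu^2$. By (12), one can take $\underline\Gamma=\frac12$ and $\overline\Gamma=1$, which gives $m=\beta$. For small $r$, all three cases satisfy $k_{a1}\ge m/10\ge10$.

Take $\psi=0$ and $\xi_1(0)=1$. Then $\xi_1=e^{-t}$ and $Y_f(T)=\min\{\overline{Y_f},\int_0^T(1-e^{-t})^2dt\}$. For any given $k_5$ and $\zeta$, Assumptions 1 and 2 and condition (19) therefore hold when $\overline{Y_f}$ and $T$ are large. The vector $Z(T)=[e^{-T};\xi_2(0);0;0;0]$ can be made arbitrarily small with $\xi_2(0)\ne0$.

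### B. Results for the two state system

If $\hat W_a\ge0$, then $\omega\le-\frac12G_\sigma\hat W_a\le0$ and $0\le\phi\omega\le4\mu^2$ at every state. Hence, for $\hat W_c,\hat W_a\ge0$, (9) and (11) give
$$\Gamma^{-1}\dot{\hat W}_c\ge k_{c2}\mu(r^2-2\mu\hat W_c)-4k_{c1}\mu^2\hat W_c\ge k_{c2}\mu(r^2-3\mu\hat W_c),$$
$$\dot{\hat W}_a\ge(k_{a1}-2k_{c1}\mu^2)\hat W_c-k_a\hat W_a\ge k_a\big(\tfrac12\hat W_c-\hat W_a\big).$$
The quadrant $\Omega:=\{\hat W_c\ge r^2/(4\mu),\ \hat W_a\ge r^2/(10\mu)\}$ is therefore forward invariant.

When $s\equiv0$, the weight equations are linear, with $\hat W_c\to r^2/(2\mu)$ and $\hat W_a\to k_{a1}r^2/(2k_a\mu)$. This limit is an interior point of $\Omega$. The system for $(s,\hat W_c,\hat W_a,\Gamma)$ is autonomous and locally Lipschitz, so by continuous dependence the weights also enter $\Omega$ whenever $s(T)$ is small enough. Since
$$\dot\xi_2=\frac{\mu\hat W_a}{100r^2}\,\xi_2,$$
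a nonzero $\xi_2$ stays nonzero, and from then on it grows at exponential rate at least $1/1000$ for as long as the solution exists. Thus there are unbounded solutions with arbitrarily small $Z(T)$.

### C. Verification of the gain conditions

Take $\varpi_1=\varpi_2=\varpi_3=\frac13$ and $\varpi_4=\dots=\varpi_7=\frac14$, and choose $\zeta$ so that $k_5r\zeta\le m/6$. Here $\epsilon$ depends only on $\xi_1$, and $\Delta=201\xi_1^2$ on $\chi$. Consequently $d_0=0$ and
$$h=\frac{k_c\nu\mu}{100}\le\frac m{50},\qquad d_c=201k_c\nu r^2,\qquad d_s=\frac\mu{50},\qquad d_a-d_s=\Big(\frac{100}\mu+k_c\nu\Big)r^2.$$

Condition (18) holds because $k_a/4\ge m/40$. In cases (b) and (c), condition (17) holds because $m^2/40\ge(m/10+m/50)^2$. In case (a), its printed form holds because $mk_a/16\ge k_{a1}+h$.

As $r\to0$, the quantities $d_c^2/m$, $(d_a-d_s)^2/k_a$, and $d_s/k_a$ are $O(r^4)$ in all three cases, and so is $d_s^2/k_a$ in cases (a) and (c). Hence $\iota$ is $O(r^4)$ in every case when written as in slip (b), and also in cases (a) and (c) when written with $d_a^2$. The functions $\underline v_l(\varrho)=v_l(\varrho)=\varrho^2/2$ and $\overline v_l(\varrho)=\varrho^2+\varrho^3$ are admissible. Thus $\ell_*=O(r^4)$, and (20) holds for small $r$.

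These cases cover every nonempty combination of the slips. In particular, case (a) satisfies all four conditions as printed in [1].

## VIII. Conclusion

The actor and critic laws of [1] form a linear time-varying system whose nonlinear coupling is skew-symmetric. Under Assumptions 1–3 and the gain inequality (16), this structure reduces local uniform ultimate boundedness to one residual estimate and a level-set argument. The theorem of [1] follows once its gain conditions are corrected, and the example shows that the corrections are needed.

The result shares the limitations of the original. It is local, Assumption 3 concerns the closed-loop solution, and the gain condition involves bounds on the unknown value function.

## Appendix

### Proof of Theorem 1

On $[0,T)$, the state is bounded by Assumption 2, the weights are constant, and $V_1$ does not increase. In Steps 1 and 2, let $t\ge T$ and $s(t)\in\chi$.

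*Step 1: the weights.* Let $S:=\frac14\langle G_\sigma\hat W_a\phi^T\rangle$. By (8), the laws (9) and (11) are
$$\begin{bmatrix}\Gamma^{-1}\dot{\hat W}_c\\ \dot{\hat W}_a\end{bmatrix}=-\mathcal A\begin{bmatrix}\hat W_c\\ \hat W_a\end{bmatrix}-\begin{bmatrix}\langle\phi\,s^TQs\rangle\\0\end{bmatrix},\qquad\mathcal A:=\begin{bmatrix}\langle\phi\omega^T\rangle&S^T\\-S-k_{a1}I&k_aI\end{bmatrix}.$$
Regard $\mathcal A$ as a function of time along the solution. The errors then satisfy
$$[\Gamma^{-1}\dot{\tilde W}_c;\dot{\tilde W}_a]=-\mathcal A[\tilde W_c;\tilde W_a]+[e_c;e_a],$$
where $[e_c;e_a]:=\mathcal A[W;W]+[\langle\phi\,s^TQs\rangle;0]$. By (7) and (8),
$$e_c=\big\langle\phi\,\big(\Delta+\tfrac14W^TG_\sigma\tilde W_a-W^T\nabla\sigma\,y\tilde\theta\big)\big\rangle,\qquad e_a=k_{a2}W-SW.$$
Therefore
$$\|e_c\|\le d_c+h\|\tilde W_a\|+d_\theta\|\tilde\theta\|,\qquad\|e_a\|\le(k_{a2}+h)\overline W+h\|\tilde W_a\|.\tag{21}$$
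The blocks $S^T$ and $-S$ contribute nothing to the quadratic form of $\mathcal A$. For the upper left block, (12), (13), $\rho\ge1$, and Assumption 3 give
$$\langle\phi\omega^T\rangle-\tfrac12\tfrac d{dt}\Gamma^{-1}=\tfrac\beta2\Gamma^{-1}+\big\langle(\rho-\tfrac12)\phi\phi^T\big\rangle\succeq mI.$$
Hence
$$\tfrac d{dt}(V-V^*)\le-m\|\tilde W_c\|^2+k_{a1}\tilde W_a^T\tilde W_c-k_a\|\tilde W_a\|^2+\tilde W_c^Te_c+\tilde W_a^Te_a.\tag{22}$$

*Step 2: the plant.* Using (6), $G\hat u=-\frac12G_R\nabla\sigma^T(W-\tilde W_a)$, and $\nabla V^*=W^T\nabla\sigma+\nabla\epsilon$,
$$\dot V^*=-s^TQs-\tfrac14W^TG_\sigma W+\tfrac14G_\epsilon+\tfrac12\nabla V^*G_R\nabla\sigma^T\tilde W_a\le-s^TQs+d_0+d_s\|\tilde W_a\|.$$
Adding this to (22) and applying (21) yields
$$\dot V\le-D(z)+d_\theta\|\tilde\theta\|\|\tilde W_c\|.\tag{23}$$

*Step 3: the level sets.* Fix $\ell\in(\ell_0,\ell_1)$. The pairs $(z,\Gamma)$ that satisfy $s\in\chi$, (13), and $\ell\le V\le\ell_1$ form a compact set, on which $D>0$ by the definition of $\ell_0$. By (23), there are $\eta,\vartheta>0$ such that $\dot V\le-\eta$ on this set whenever $V_1\le\vartheta$.

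Suppose that $s(T)\in\chi$, $V(T)<\ell_1$, and $V_1(T)\le\vartheta$, as is the case for all sufficiently small $Z(T)$. Since $V_1$ does not increase,
$$V(t)\le\max\{\ell,\ V(T)-\eta(t-T)\}<\ell_1\tag{24}$$
for as long as $s$ stays in $\chi$. On the boundary of $\chi$, $V\ge V^*\ge\ell_1$, so $s$ never reaches the boundary. Thus $Z$ and $\Gamma$ are bounded. The filters (3) cannot then escape in finite time, so the solution is complete.

By (24), $V\le\ell$ for $t\ge T+\ell_1/\eta$. Together with $s\in\chi$ and $V_1\le\vartheta$, this proves local uniform ultimate boundedness. Finally, $V_1\to0$ by (5), so the argument can be restarted at a later time with any $\ell\in(\ell_0,\ell_1)$. Hence $\limsup_{t\to\infty}V\le\ell_0$. ∎

### Proof of Corollary 1

By (17) and the arithmetic-geometric mean inequality,
$$(k_{a1}+h)\|\tilde W_c\|\|\tilde W_a\|\le\big(m\varpi_2-\tfrac12k_5r\zeta\big)\|\tilde W_c\|^2+k_a\varpi_5\|\tilde W_a\|^2,$$
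$$d_c\|\tilde W_c\|+d_a\|\tilde W_a\|+d_0\le m\varpi_3\|\tilde W_c\|^2+k_a\varpi_6\|\tilde W_a\|^2+\iota.$$
With (18), these give
$$D(z)\ge s^TQs+\big(m\varpi_1+\tfrac12k_5r\zeta\big)\|\tilde W_c\|^2+k_a\varpi_4\|\tilde W_a\|^2-\iota.\tag{25}$$

(i) Apply the defining bounds of $v_l$, $\overline v_l$, and $\underline v_l$ with $\tilde\theta=0$. By (25), $D(z)\le0$ forces $\|z\|\le v_l^{-1}(\iota)$. Therefore $\ell_0\le\ell_*<\underline v_l(r)\le\ell_1$, and Theorem 1 applies. It also gives $\limsup\underline v_l(\|Z\|)\le\limsup(V+V_1)\le\ell_*$.

(ii) The additional hypotheses give $\lambda_f^2\ge\lambda_f\ge1+k_5r/(2\zeta)$ and
$$d_\theta\|\tilde\theta\|\|\tilde W_c\|\le\tfrac12k_5r\big(\zeta\|\tilde W_c\|^2+\|\tilde\theta\|^2/\zeta\big).$$
By (5), (23), and (25), $\frac d{dt}(V+V_1)\le\iota-2v_l(\|Z\|)$ for $s\in\chi$. If $\ell_*\le V+V_1\le\underline v_l(r)$, then $v_l^{-1}(\iota)\le\|Z\|\le r$, so this derivative is at most $-\iota<0$. A solution that starts with $V+V_1\le\underline v_l(r)$ therefore satisfies
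$$V+V_1\le\max\{\ell_*,\ \underline v_l(r)-\iota(t-T)\},\qquad t\ge T.$$
Both bounds on $\|Z\|$ follow, and the solution is complete as in Step 3. ∎
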